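# Private Model Explanations Are All or Nothing, for Every Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local explanations of a machine learning model are fitted to a dataset, and can leak it. Patel, Shokri and Zick gave a differentially private mechanism for such explanations, and proposed to save privacy budget by starting from earlier ones. We determine how far their per-query guarantees can be improved, separately for *every* model. Fix any bounded model $f$ on $\mathbb R^n$, $n\ge3$. Give the mechanism a full description of $f$ and a starting point with gradient norm at most $\beta\gtrsim1/m$. The optimal worst-case excess loss on datasets of size $m$ is

$$\Theta\left(\min\left\{G(f),\ \beta,\ \frac{\sqrt{n\min\{n,\ln(1/\delta)\}}}{m\epsilon}\right\}\right),$$

where $G(f)$ is the best excess loss attainable without looking at the data. The constants do not depend on $f$. Hence an explanation either needs no data, or needs as much privacy budget as it would for the hardest model. The statement fails for $n=2$.

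## 1 Introduction

When a model decides on a loan or a treatment, the person affected may ask which features drove the decision. A common answer is a *local linear explanation*: a linear function fitted to the model's outputs near the point of interest [1]. If the points used for this fit describe real people, the explanation can reveal information about them.

Patel, Shokri and Zick [2] protect this *explanation dataset* with differential privacy. With $m$ points and $n$ features, their basic mechanism has excess loss $\tilde O(\sqrt n/(m\epsilon))$. Their adaptive mechanism aims to spend less by starting from a past explanation with a small gradient. Their experiments indicate that overfitted and noisy models are more expensive to explain. They also suspect that some tradeoff between privacy and explanation quality is unavoidable.

This suggests three ways to improve the basic mechanism: open the black box, exploit a simple model, or use a good starting point. Standard lower bounds do not rule these out, because they choose the labels adversarially. In an explanation problem the model dictates the labels, and the explainer may know the model completely.

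### 1.1 Our Contributions

We show that none of the three helps by more than a constant factor, until it makes the data unnecessary. Theorem 3.2 gives the optimal loss for each individual model, with no logarithmic gap, under both pure and approximate privacy.

In particular, all classifiers with labels $\pm1$ are equally hard to explain. A model at distance $\tau$ from a known linear function can be just as hard, once the target loss is a small multiple of $\tau^2$. A warm start gives no saving even when its gradient is only a constant factor above the target loss (Corollary 5.1). We also construct an example in which the exact explanation of a nearby point is useful only for copying (Corollary 5.2).

The main step is to find a hard instance inside the graph of an arbitrary, possibly discontinuous, function. We show that every model contains a configuration of boundedly many points, which we call a *lever*, whose strength is comparable to $G(f)$. We then attach a fingerprinting instance to the lever, in a way that works whatever labels the model gives it.

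### 1.2 Related Work

Attacks that exploit explanations are surveyed in [3]. The worst-case rate for private convex minimization is due to Bassily, Smith and Thakurta [4], building on fingerprinting codes [5]. Steinke and Ullman [6] obtained the factor $\sqrt{\ln(1/\delta)}$ through group privacy. We use their idea, the padding argument of [4], and Gaussian fingerprinting in the style of [7].

The closest lower bound is by Arora et al. [8]. For least squares with adversarial labels of size $\tau$ and a unit-norm minimizer, their bound is at most $\tau\sqrt n/(m\epsilon)$. It also covers outputs outside the unit ball. For outputs in the ball, we obtain $\min\{\tau^2,\sqrt n/(m\epsilon)\}$ with labels given by a fixed public function. We know of no earlier lower bound that is tight for every labeling function.

Other kinds of side information have been studied for worst-case losses. Asi et al. [9] show that interpolation does not improve the rate under pure privacy. Ullah et al. [10] prove a dichotomy for public samples that is similar in form to ours.

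Our construction uses Kalton's theorem that quasilinear functions on Euclidean space are close to linear, with a constant independent of the dimension [11, 12].

## 2 Problem Statement

| Notation | Description |
|---|---|
| $\mathcal X,\ m,\ n$ | explanation dataset, its size, its dimension |
| $f,\ z,\ \alpha$ | model, point of interest, weight function |
| $\mathcal C$ | closed Euclidean unit ball |
| $G(f)$ | best excess loss without data |
| $\mathcal R(f,\beta)$ | best private excess loss with a warm start |
| $\Lambda$ | $\min\{n,\ln(1/\delta)\}$ |
| $\eta$ | $\sqrt{n\Lambda}/(m\epsilon)$ |

### 2.1 Model Explanations

As in [2], an explanation is a vector $\phi\in\mathcal C$. Its loss on $\mathcal X\in(\mathbb R^n)^m$ is

$$\mathcal L(\phi,\mathcal X)=\frac1m\sum_{x\in\mathcal X}\alpha(\|x-z\|)\,\big(\langle\phi,x-z\rangle-f(x)\big)^2 .$$

We fix a non-increasing weight $\alpha:[0,\infty)\to[0,\infty)$ with $\sup_r r^2\alpha(r)<\infty$ and $\alpha(2)>0$. This covers the stable weight $\min\{1,c/(2r(1+r))\}$ of [2], the Gaussian weight, and hard cutoffs of radius at least $2$.

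A *model* is any Borel function with $|f(x)|\le\max\{1,\|x-z\|/2\}$. This includes all Borel functions with values in $[-1,1]$.

### 2.2 Evaluation Metrics

A mechanism $M$ is $(\epsilon,\delta)$-differentially private if

$$\Pr[M(\mathcal X)\in S]\le\exp(\epsilon)\Pr[M(\mathcal X')\in S]+\delta$$

for all events $S$ and all datasets that differ in one entry. Defining neighbors by omission, as in [2], changes the parameters by constant factors. Throughout, $0<\epsilon\le1$ and $0\le\delta\le m^{-2}$. By *group privacy*, datasets that differ in $k$ entries satisfy the same inequality with parameters $(k\epsilon,\ k\exp(k\epsilon)\delta)$.

The *excess loss* is $\mathcal E(\phi,\mathcal X)=\mathcal L(\phi,\mathcal X)-\min_{\mathcal C}\mathcal L(\cdot,\mathcal X)$. The *data-free loss* of a model is

$$G(f)=\min_{\phi\in\mathcal C}\ \sup_{\mathcal X}\ \mathcal E(\phi,\mathcal X).$$

The excess loss of an average is at most the average of the excess losses. The supremum can therefore be restricted to datasets that repeat one point, and $G(f)$ does not depend on $m$.

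We let the mechanism depend arbitrarily on $f$, and give it a starting point $\phi^{\rm start}\in\mathcal C$ free of charge. For each fixed starting point it must be private in $\mathcal X$ and output a vector in $\mathcal C$. It needs to be accurate only when the starting point is good:

$$\mathcal R(f,\beta)=\inf_M\ \sup_{\|\nabla\mathcal L(\phi^{\rm start},\mathcal X)\|\le\beta}\ \mathbb E\,\mathcal E\big(M(\mathcal X,\phi^{\rm start}),\mathcal X\big).$$

The supremum is over pairs $(\mathcal X,\phi^{\rm start})$. A cold start corresponds to $\beta=\infty$.

## 3 The Optimal Loss for a Fixed Model

### 3.1 Matching Upper and Lower Bounds

We start from the known model-agnostic guarantee.

**Fact 3.1 (Private Convex Minimization).** *Suppose the loss of each point is convex and $B$-Lipschitz on a compact convex set of diameter $R$. Then an $(\epsilon,\delta)$-private mechanism has expected excess loss $O(BR\eta)$ over that set.*

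When $\Lambda=n$, this is the exponential mechanism of [4]. Otherwise, run $T$ steps of projected gradient descent with Gaussian noise of variance $s^2=18B^2T\ln(1/\delta)/(m\epsilon)^2$, which is private by [13]. The average iterate has expected excess loss $O(R\sqrt{(B^2+ns^2)/T})$, and we take $T$ large. This is essentially Algorithm 1 of [2].

Our main result says that this mechanism can only be beaten by ignoring the data.

**Theorem 3.2 (All or Nothing).** *There are constants $c,C>0$, depending only on $\alpha$, such that for all $n\ge3$, $m\ge C$, $\beta\ge C/m$ and every model $f$,*

$$c\min\{G(f),\beta,\eta\}\ \le\ \mathcal R(f,\beta)\ \le\ C\min\{G(f),\beta,\eta\}.$$

*Proof.* The best data-free explanation has excess loss at most $G(f)$. The starting point has excess loss at most $2\beta$ by convexity. Fact 3.1 gives $O(\eta)$. The lower bound follows from Theorems 4.3 and 4.6 below, since $G(f)$ is bounded in terms of $\alpha$. ∎

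The restriction on $\beta$ is at the scale of one point's contribution to the gradient.

### 3.2 Examples

Take $z=0$.

*Classifiers.* Let $f$ take values $\pm1$. Given $\phi$, choose a unit vector $x\perp\phi$. On this point $\phi$ has loss $\alpha(1)$, while the explanation $f(x)x$ has loss zero. Thus $G(f)\ge\alpha(1)$, and $\mathcal R(f,\infty)=\Theta(\min\{1,\eta\})$ for every classifier. A halfspace is as hard as an overfitted forest.

*Nearly linear models.* Let $f(x)=\langle w,x\rangle+\tau\|x\|$ with $\|w\|\le1/4$ and $0<\tau\le1/4$. The explanation $w$ has loss $O(\tau^2)$ on every point. Choosing a unit vector $x\perp\phi-w$ as above gives $G(f)=\Theta(\tau^2)$. Each point has gradient $O(\tau)$ at $w$, so one might expect the private loss to be $O(\tau\eta)$. It is in fact $\Theta(\min\{\tau^2,\eta\})$.

In the plane, a model can be cheap to explain without being free.

**Proposition 3.3 (Three Features Are Needed).** *Let $n=2$ and $0<\tau\le1/7$. Let $f(x)=\tau\|x\|\cos3\vartheta$, where $\vartheta$ is the polar angle of $x$. Then $G(f)=\Omega(\tau^2)$, but $\mathcal R(f,\infty)=O(\tau^2\eta)$.*

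*Proof.* See Appendix A. ∎

## 4 A Lower Bound for Every Model

### 4.1 Records and Levers

After a translation and a rescaling of $\alpha$, we may assume $z=0$ and $\sup_r r^2\alpha(r)=1$. The *record* of a point $x$ is

$$b=(a,y)=\sqrt{\alpha(\|x\|)}\,(x,f(x)),\qquad\text{with loss}\quad\ell_b(\phi)=(\langle\phi,a\rangle-y)^2 .$$

We call $a$ its feature vector. We have $\|a\|\le1$ and $|y|\le Y:=\max\{1,\sqrt{\alpha(0)}\}$. On $\mathcal C$ this gives $\ell_b\le4Y^2$ and $\|\nabla\ell_b\|\le4Y$. The point $0$ has constant loss, and we use it to *pad* datasets to size $m$.

Every $a$ with $0<\|a\|<1$ is the feature vector of a record. To see this, let $r_0=\inf\{r:r\sqrt{\alpha(r)}\ge\|a\|\}>0$. Approaching $r_0$ from each side and using the monotonicity of $\alpha$ gives $r_0\sqrt{\alpha(r_0)}=\|a\|$. We write $b(a)$ for the record of the point $r_0a/\|a\|$, which is a Borel function of $a$. We can thus choose feature vectors freely, but not their labels.

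For a list $A$ of records, put $L_A=\sum_{b\in A}\ell_b$ and $E_A=L_A-\min_{\mathcal C}L_A$. We write $E_b$ for a single record, so that $G(f)=\min_\phi\sup_bE_b(\phi)$.

**Definition 4.1 (Lever).** Let $K\ge4Y$ and $0<g\le1$. A *$(K,g)$-lever* is a list $A$ of at most $K$ records, a record $b$, and vectors $\phi_A,\phi_b\in\mathcal C$ such that:

- **(L1)** $E_A(\phi)/g+E_b(\phi)\ge1/K$ for all $\phi\in\mathcal C$;
- **(L2)** $\|\phi_A\|\le1-1/K$ and $\|\nabla L_A(\phi_A)\|\le Kg$;
- **(L3)** $E_b(\phi_b)=0$ and $E_A(\phi_b)\le Kg$.

Informally, $A$ and $b$ ask for explanations a constant distance apart, and about $1/g$ copies of $A$ balance one copy of $b$. If we could choose labels, we would take a unit vector $e$ and use $A=\{(\sqrt g\,e,\sqrt g/4)\}$ and $b=(e/2,0)$.

### 4.2 Finding a Lever in the Model

A small linear dependence among feature vectors that the labels violate can be turned into a lever. We lift one of the records slightly in a new direction $e$. The violation can then be repaired, but only by a large coefficient on $e$.

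The difficulty is that certifying the distance of $f$ from linear functions may take $n+1$ points, which leaves no new direction. The next lemma shows that a constant fraction of this distance is already visible in a plane. It is a form of Kalton's theorem [11, 12], and we include a proof to fix the constant.

**Lemma 4.2 (Planes Detect Nonlinearity).** *Let $h$ be a bounded function on the unit sphere of $\mathbb R^n$, $n\ge2$. Suppose that on each two-dimensional subspace, $h$ is uniformly within $\Delta$ of a linear function. Then $h$ is uniformly within $9\Delta$ of a single linear function.*

*Proof.* See Appendix B. ∎

**Theorem 4.3 (Every Model Has a Lever).** *There is $K=K(\alpha)$ such that, for $n\ge3$, every model with $G(f)>0$ has a $(K,\min\{G(f),1\})$-lever.*

*Proof.* See Appendix C. ∎

### 4.3 Hiding a Direction in the Data

Fix a lever. By (L1), the feature vector of $b$ is nonzero. Let $e$ be its unit direction. Let $W$ be the span of $e$, $\phi_A$ and the feature vectors in $A$, so $\dim W\le K+2$.

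We will add a cluster of records near $(e+\mu)/4$, for a secret $\mu\perp W$. We do not control the cluster's average label $\bar y$. However, no value of $\bar y$ can agree with both sides of the lever, and the disagreement forces an accurate explanation to use $\mu$.

**Lemma 4.4 (Accuracy Reveals the Direction).** *There is $\zeta=\zeta(K)\in(0,1)$ with the following property. Let $\mu\perp W$ with $\frac12\le\|\mu\|\le2$, let $|\bar y|\le Y$, and let $\lambda\in[1,2]$. Put*

$$w=(e+\mu)/4,\qquad Q(\phi)=(\langle\phi,w\rangle-\bar y)^2 .$$

*Suppose $\phi,\phi'\in\mathcal C$ minimize $\lambda L_A/g+Q$ and $\ell_b+Q$ over $\mathcal C$, respectively, to within $\zeta$. Then $|\langle\phi,\mu\rangle|>\zeta$ or $|\langle\phi',\mu\rangle|>\zeta$.*

*Proof.* See Appendix D. ∎

A private mechanism cannot find $\mu$ from a small cluster. We need a version of this standard fact that allows a large privacy parameter.

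**Lemma 4.5 (Privacy Hides the Direction).** *Let $\mu,\xi_1,\dots,\xi_J$ be independent $\mathcal N(0,I_p/p)$ vectors, and let $u_i=\mu+\theta\xi_i$ with $0<\theta\le1$. If an $(\epsilon',\delta')$-private mechanism maps $(u_1,\dots,u_J)$ to a vector $v$ with $\|v\|\le1$, then*

$$\theta\,\mathbb E|\langle v,\mu\rangle|\le J\left(6\sqrt{(1+\epsilon')/p}+\delta'\right).$$

*Proof.* See Appendix E. ∎

**Theorem 4.6 (Levers Force Utility Loss).** *There are $c,C>0$, depending only on $K$, such that if $f$ has a $(K,g)$-lever, $m\ge C$ and $\beta\ge C/m$, then $\mathcal R(f,\beta)\ge c\min\{g,\beta,\eta\}$.*

*Proof.* See Appendix F. ∎

## 5 Limits of Adaptive Mechanisms

The adaptive protocol of [2] uses its history in two ways: to choose a starting point, and to copy the explanation of a nearby query. We treat each under the hypotheses of Theorem 3.2.

### 5.1 Starting from a Prior Explanation

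**Corollary 5.1 (Budget Needed After a Warm Start).** *For every model, attaining excess loss $\gamma<c\min\{G(f),\beta\}$ requires $\epsilon\ge c\sqrt{n\Lambda}/(m\gamma)$. Up to a constant, this is the budget needed from a cold start.*

*Proof.* Theorem 3.2 gives $c\min\{G(f),\beta,\eta\}\le\gamma$, so the minimum must be $\eta$. ∎

This is consistent with [2, Theorem 4.4]. That result targets loss $\log T/\sqrt T$, with per-step noise $\sigma\ge\sqrt{T\ln(1/\delta)}/(m\epsilon)$ satisfying $\sqrt n\sigma<1$. At best it multiplies the budget by about $(\sqrt n\sigma)^{1/2}$. By Fact 3.1, a cold start reaches the same target with the budget multiplied by $\sqrt n\sigma$. The guaranteed saving can therefore be had by recalibrating the noise.

A guarantee on *distance* does help. If an optimal explanation lies within distance $R$ of the starting point, Fact 3.1 gives loss $O(R\eta)$. The authors of [2] consider this criterion and use the gradient norm as a proxy for it. In the worst case, the proxy loses the entire benefit.

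### 5.2 Copying a Nearby Explanation

By [2, Theorem 4.2], copying an exact explanation from distance $d$ costs $O(d)$ under the stable weight. The next example shows that the only alternative is to start over.

**Corollary 5.2 (Copy or Recompute).** *Let $0<d=\|v-z\|\le1/2$, and let $f$ be the indicator of $\{v\}$. Then $0$ is an exact explanation at $v$ for every dataset. Even given this explanation, the optimal private excess loss at $z$ is $\Theta(\min\{d,\eta\})$.*

*Proof.* When explaining $v$, the point $v$ has constant loss and every other point has label $0$. So $0$ is optimal, and supplying it tells the mechanism nothing.

By Theorem 3.2, it remains to show that $G(f)=\Theta(d)$ at $z$. The explanation $0$ has excess loss at most $2\alpha(0)d$. Given any $\phi\in\mathcal C$, put $e=(v-z)/d$ and $s=\langle\phi,e\rangle$. If $s\le1/2$, the point $v$ gives excess loss $\alpha(d)\big((1-sd)^2-(1-d)^2\big)\ge\alpha(1)d/2$. If $s>1/2$, the point $z+e$ gives at least $\alpha(1)/4$. ∎

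## 6 Broader Impact

For this family of explanations, our result confirms the tradeoff suspected in [2], model by model. A provider cannot lower the privacy budget and keep the same worst-case accuracy merely because its model is simple or its cached explanations have small gradients.

The result concerns worst-case explanation datasets, and we have not optimized its constants. Benign data can be much cheaper. The differences between models observed in [2] may therefore matter in practice, but a theory of them has to make assumptions about the data.

## 7 Conclusions

For every model, one of three mechanisms is optimal up to a constant: output a fixed vector, output the starting point, or run a model-agnostic private optimizer. Our constructions use real-valued features and the intercept-free objective of [2]. It remains open whether the same law holds for binary features, or for explanations that include an intercept.

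## References

1. M. T. Ribeiro, S. Singh, C. Guestrin. "Why should I trust you?": Explaining the predictions of any classifier. KDD 2016.
2. N. Patel, R. Shokri, Y. Zick. Model explanations with differential privacy. FAccT 2022. Numbering follows arXiv:2006.09129.
3. A. C. Oksuz, A. Halimi, E. Ayday. SoK: Privacy attacks on machine learning via explainable AI. arXiv:2609.10627.
4. R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS 2014.
5. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
6. T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
7. G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
8. R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS 2022.
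9. H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: Faster rates and hardness results. ICML 2022.
10. E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856.
11. N. J. Kalton. The three space problem for locally bounded F-spaces. Compositio Mathematica, 1978.
12. Y. A. Brudnyi, N. J. Kalton. Polynomial approximation on convex subsets of $\mathbb R^n$. Constructive Approximation, 2000.
13. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
14. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

## A Proof of Proposition 3.3

We use the records of Section 4.1. Since $f(sx)=sf(x)$ for all real $s$, every record has the form $(a,f(a))$.

The feature vectors of norm $1/2$ at angles $0$, $2\pi/3$ and $4\pi/3$ sum to zero, and all have label $\tau/2$. So every $\phi$ misses one of these labels by at least $\tau/2$. Each record alone can be fitted exactly, so $G(f)\ge\tau^2/4$.

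Next take two records with independent feature vectors. Rescaling them by nonzero reals does not change the vector that fits both. We may therefore assume they are unit vectors at an angle $\omega\in(0,\pi/2]$. The fitting vector has a component of size at most $\tau$ along the first. Its orthogonal component has size

$$\frac{\tau\,|\cos3\vartheta_2-\cos\omega\cos3\vartheta_1|}{\sin\omega}\le\frac{4\tau\omega}{\sin\omega}\le2\pi\tau .$$

Its norm is thus at most $7\tau$.

By Cramer's rule and the Cauchy–Binet formula, the least-squares solution of a rank-two dataset is a convex combination of such vectors, weighted by squared determinants. A dataset of smaller rank is fitted exactly by a vector of norm at most $\tau$. So the ball of radius $7\tau$ always contains an optimal explanation. The losses are $16\tau$-Lipschitz on that ball, and Fact 3.1 gives $O(\tau^2\eta)$. ∎

## B Proof of Lemma 4.2

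Extend $h$ by $h(su)=sh(u)$ for $s\ge0$. Any $x,x',x+x'$ lie in a common plane, so

$$|h(x+x')-h(x)-h(x')|\le2\Delta(\|x\|+\|x'\|).$$

Similarly, $|h(u)+h(-u)|\le2\Delta$ for unit vectors $u$.

Let $U$ be a finitely supported random unit vector with mean zero. Let $S_j$ be the average of $2^j$ independent copies, so that $\mathbb E\|S_j\|\le2^{-j/2}$. Since $S_{j+1}$ is the average of two copies of $S_j$,

$$|\mathbb Eh(S_{j+1})-\mathbb Eh(S_j)|\le2\Delta\,2^{-j/2}.$$

As $h$ is bounded on the sphere, $\mathbb Eh(S_j)\to0$. Summing over $j\ge0$ gives $|\mathbb Eh(U)|\le7\Delta$.

Suppose $\sum_ix_i=0$. Taking $U=x_i/\|x_i\|$ with probability proportional to $\|x_i\|$ gives $\sum_i(h(x_i)+7\Delta\|x_i\|)\ge0$. Now define, over finite decompositions,

$$\Phi(x)=\inf\Big\{\sum_i\big(h(x_i)+7\Delta\|x_i\|\big):\ \sum_ix_i=x\Big\}.$$

Appending $-x$ to a decomposition shows that $\Phi(x)$ is finite. The function $\Phi$ is sublinear, so the Hahn–Banach theorem gives $\psi$ with $\langle\psi,\cdot\rangle\le\Phi$. For unit $u$ we get $\langle\psi,u\rangle\le h(u)+7\Delta$ and $-\langle\psi,u\rangle\le h(-u)+7\Delta\le-h(u)+9\Delta$. ∎

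## C Proof of Theorem 4.3

Write $G=G(f)$ and $g=\min\{G,1\}$. Set $\kappa=10^{-6}$ and $G_0=\min\{\kappa^2,\alpha(2)\}/16$. A lever remains a lever when $K$ increases, so we may treat two cases separately.

### C.1 The case $G\ge G_0$

Choose an integer $T$ with $TG_0/2-4Y\sqrt T\ge1$. Start at $\phi_1=0$. In round $i$, pick a record $b_i$ with $E_{b_i}(\phi_i)\ge G_0/2$. Take a projected gradient step on $\ell_{b_i}$ with step size $1/(4Y\sqrt T)$. Online gradient descent has regret at most $4Y\sqrt T$ [14], so every $\phi\in\mathcal C$ satisfies

$$\sum_{i\le T}E_{b_i}(\phi)\ge\sum_{i\le T}E_{b_i}(\phi_i)-4Y\sqrt T\ge1 .$$

Put $M_j=\min_{\mathcal C}\sum_{i\le j}E_{b_i}$. Then $M_1=0$ and $M_T\ge1$, so $M_{j+1}-M_j\ge1/T$ for some $j$. Take $A=(b_1,\dots,b_j)$ and $b=b_{j+1}$. Then $E_A+E_b\ge M_{j+1}-M_j\ge1/T$ on $\mathcal C$.

Take $\phi_A=0$, and let $\phi_b$ minimize $\ell_b$. We have $\|\nabla L_A\|\le4YT$, $E_A\le4Y^2T$ and $G_0\le g\le1$. Hence (L1)–(L3) hold with $K=4Y^2T/G_0$.

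### C.2 The case $0<G<G_0$

Here $g=G$. Put $\sigma=\sqrt G\le\kappa/4$ and $t=20\sigma$. Let $\phi_0$ attain the data-free loss.

**Step 1: residuals.** We first show that $\|\phi_0\|\le5/8$. Otherwise, consider $x=2\phi_0/\|\phi_0\|$. Since $|f(x)|\le1$, this point can be fitted exactly. But $\phi_0$ has loss at least $\alpha(2)/16>G$ on it, a contradiction. Consequently $\|\phi_0+\psi\|\le7/8$ whenever $\|\psi\|\le1/4$.

The *residual* of a record $(a,y)$ is $\rho=y-\langle\phi_0,a\rangle$. Its loss at $\phi_0+\psi$ is $(\langle\psi,a\rangle-\rho)^2$. Write $\rho(a)$ for the residual of $b(a)$. Call a record *long* if $\|a\|\ge t$, and *short* otherwise. We claim that

$$|\rho|\le\sigma\ \text{ for long records},\qquad|\rho|\,\|a\|\le20G\ \text{ for short records}.\tag{1}$$

This is trivial if $a=0$. If $|\rho|\le\|a\|/4$, the record can be fitted exactly, so $\rho^2\le G$. If $|\rho|>\|a\|/4$, the step $\psi=\operatorname{sgn}(\rho)\,a/(4\|a\|)$ lowers the loss by at least $|\rho|\|a\|/4$. Then $|\rho|\|a\|\le4G$ and $\|a\|\le4\sigma$. This proves (1).

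**Step 2: a sufficient condition.** A *probe* is a list $A$ of at most three records, a unit vector $e$, and a vector $\psi_A$ of norm at most $1/4$, such that:

- **(P1)** $E_A(\phi_0+\psi)\ge\kappa G$ whenever $\phi_0+\psi\in\mathcal C$ and $|\langle\psi,e\rangle|\le\kappa$;
- **(P2)** $\|\nabla L_A(\phi_0+\psi_A)\|\le40G$;
- **(P3)** each record of $A$ has $|\langle a,e\rangle|\le t$ and $|\rho\langle a,e\rangle|\le20G$.

A probe gives a lever with $K=\max\{4Y,16/\kappa^2\}$. Take

$$b=b(e/2),\qquad\phi_A=\phi_0+\psi_A,\qquad\phi_b=\phi_0+2\rho(e/2)\,e .$$

The record $b$ is long, and $\phi_b$ fits it exactly. If $|\langle\psi,e\rangle|>\kappa$, then $E_b(\phi_0+\psi)\ge(\kappa/2-\sigma)^2\ge\kappa^2/16$. Together with (P1), this gives (L1). Property (L2) follows from (P2).

By (P3), moving from $\phi_0$ to $\phi_b$ changes the loss of each record of $A$ by at most $80\sigma G+4\sigma^2t^2\le G$. Since $E_A(\phi_0)\le3G$, we get $E_A(\phi_b)\le6G$, which gives (L3). It remains to find a probe.

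**Step 3: lifting out of a plane.** For each two-dimensional subspace $V$, fix an orthonormal basis $v_1,v_2$ and a unit vector $e\perp V$. This is where we use $n\ge3$. Put

$$\psi_V=2\rho(v_1/2)\,v_1+2\rho(v_2/2)\,v_2,\qquad\|\psi_V\|\le3\sigma .$$

Take any long record with feature vector $a\in V$ and residual $\rho$. Let $a'=a/2+te$. Then $t\le\|a'\|<1$, so $b(a')$ exists and is long. We consider two candidates, each with a *defect* $D$.

- The *pair* consists of the given record and $b(a')$. Put $D=\rho(a')-\rho/2$ and $\psi_A=\rho a/\|a\|^2+(D/t)e$.
- The *triple* consists of $b(v_1/2)$, $b(v_2/2)$ and $b(a')$. Put $D=\rho(a')-\langle\psi_V,a\rangle/2$ and $\psi_A=\psi_V+(D/t)e$.

In both cases (1) gives $|D|\le2.5\sigma$, $\|\psi_A\|\le1/4$ and (P3). The vector $\phi_0+\psi_A$ fits all records of the candidate exactly. So (P2) holds and $E_A=L_A$.

Use coefficients $(c_i)=(-\frac12,1)$ for the pair, and $(c_i)=(-\langle a,v_1\rangle,-\langle a,v_2\rangle,1)$ for the triple. Then $\sum c_i^2\le2$. The feature vectors and residuals of the candidate satisfy $\sum c_ia_i=te$ and $\sum c_i\rho_i=D$. By Cauchy–Schwarz,

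$$E_A(\phi_0+\psi)\ge\tfrac12\big(t\langle\psi,e\rangle-D\big)^2 .$$

If $|D|\ge\sigma/200$ and $|\langle\psi,e\rangle|\le\kappa$, this is at least $\frac12(\sigma/400)^2\ge\kappa G$. So any candidate with $|D|\ge\sigma/200$ is a probe.

**Step 4: all defects are small.** Suppose every candidate has $|D|<\sigma/200$. Subtracting the two defects shows that, for every plane $V$ and every long record with $a\in V$,

$$|\rho-\langle\psi_V,a\rangle|\le\sigma/50.\tag{2}$$

Apply Lemma 4.2 to $h(u)=2\rho(u/2)$ with $\Delta=\sigma/25$. We obtain $\bar\psi$ with $|h(u)-\langle\bar\psi,u\rangle|\le9\sigma/25$ for all unit $u$. Hence $\|\bar\psi\|\le3\sigma\le\kappa$, and $|\langle\psi_V-\bar\psi,u\rangle|\le2\sigma/5$ for unit $u\in V$.

By (2), every long record has $|\rho-\langle\bar\psi,a\rangle|\le\sigma/2$. So $\phi_0+\bar\psi$ has loss at most $G/4$ on all long records. By the definition of $G$, some record $b'$ has $E_{b'}(\phi_0+\bar\psi)\ge3G/4$. This record must be short, with a feature vector $a\ne0$.

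Take $A=(b')$, $e=a/\|a\|$ and $\psi_A=0$. Properties (P2) and (P3) follow from (1). If $|\langle\psi,e\rangle|\le\kappa$, then (1) also gives

$$|\ell_{b'}(\phi_0+\psi)-\ell_{b'}(\phi_0)|\le40\kappa G+400\kappa^2G\le G/8 .$$

Applying this to both $\psi$ and $\bar\psi$ gives $E_{b'}(\phi_0+\psi)\ge G/2$. This proves (P1). ∎

## D Proof of Lemma 4.4

Let $\zeta\le1/(6K)$, and suppose both inner products are at most $\zeta$ in absolute value. Implied constants depend only on $K$.

Let $(P,\phi_P,\chi)$ be either $(\lambda L_A/g,\phi_A,\phi)$ or $(\ell_b,0,\phi')$. In both cases $P$ is convex and unchanged by shifts along $\mu$. We also have $\phi_P\perp\mu$, $\|\phi_P\|\le1-1/K$ and $\|\nabla P(\phi_P)\|\le2K$. By convexity, $P(\phi_P)\le\min_{\mathcal C}P+4K$. Put $s=\langle\chi,w\rangle-\bar y$.

*The residual $s$ is small.* Let $\tau=6K\zeta$, and define

$$\chi_1=(1-\tau)\chi+\tau\phi_P,\qquad\chi_2=\chi_1-\operatorname{sgn}(s)\sqrt\zeta\,\mu .$$

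Then $\|\chi_1\|\le1-6\zeta$ and $|\langle\chi_1,\mu\rangle|\le\zeta$. So $\|\chi_2\|^2\le1-6\zeta+2\zeta+4\zeta=1$, and $\chi_2$ is feasible. Convexity gives $P(\chi_2)=P(\chi_1)\le P(\chi)+4K\tau$. Moreover,

$$\langle\chi_2-\chi,w\rangle=-\operatorname{sgn}(s)\sqrt\zeta\,\|\mu\|^2/4+O(\zeta),$$

so $Q(\chi_2)\le Q(\chi)-|s|\sqrt\zeta/8+O(\zeta)$. Since $\chi$ is $\zeta$-optimal for $P+Q$, we conclude that $|s|=O(\sqrt\zeta)$.

*The vector $\chi$ nearly minimizes $P$ alone.* Move $\chi$ a fraction $\sqrt\zeta$ of the way to a minimizer of $P$ over $\mathcal C$. This lowers $P$ by at least $\sqrt\zeta\,(P(\chi)-\min_{\mathcal C}P)$. It raises $Q$ by at most $4|s|\sqrt\zeta+4\zeta=O(\zeta)$. Therefore $P(\chi)-\min_{\mathcal C}P=O(\sqrt\zeta)$.

Applying both conclusions to both triples, we find that

$$E_A(\phi)/g,\qquad E_b(\phi'),\qquad|\langle\phi-\phi',w\rangle|$$

are all $O(\sqrt\zeta)$. Since $e=4w-\mu$, also $|\langle\phi-\phi',e\rangle|=O(\sqrt\zeta)$. The function $E_b$ depends only on the inner product with $e$, and is $K$-Lipschitz in it. Hence $E_A(\phi)/g+E_b(\phi)=O(\sqrt\zeta)$. This contradicts (L1) for small enough $\zeta$. ∎

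## E Proof of Lemma 4.5

The Gaussian vector $Z=\sum_i\xi_i-\theta\mu$ is uncorrelated with every $u_j$. It is therefore independent of $v$, and $\mathbb E|\langle v,Z\rangle|\le\sqrt{2J/p}$. It follows that

$$\theta\,\mathbb E|\langle v,\mu\rangle|\le\sqrt{2J/p}+\sum_i\mathbb E|\langle v,\xi_i\rangle|.\tag{3}$$

If we replace $u_i$ by $0$, the output becomes independent of $\xi_i$. Apply the privacy guarantee conditionally on all the Gaussian vectors, and then average. This gives

$$\Pr[|\langle v,\xi_i\rangle|>s]\le2\exp(\epsilon'-ps^2/2)+\delta' .$$

We integrate over $s\in[0,1]$, bounding the probability by $1$ below $s_0=\sqrt{2(\epsilon'+\ln2)/p}$. The range $s>1$ contributes at most $\mathbb E(\|\xi_i\|-1)_+\le\mathbb E\big|\|\xi_i\|^2-1\big|\le\sqrt{2/p}$. Thus

$$\mathbb E|\langle v,\xi_i\rangle|\le s_0+\sqrt{\pi/(2p)}+\delta'+\sqrt{2/p}.$$

Substituting into (3) proves the lemma, since $3\sqrt2+\sqrt{\pi/2}<6$. ∎

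## F Proof of Theorem 4.6

Put $\gamma=\min\{g,\beta,\eta\}$. Take $\zeta$ from Lemma 4.4 and set $\theta=\zeta/(10K)$. We choose a small constant $\nu\le1/(12K^3)$, then a large constant $C_1\ge1/\nu$, and finally a large $C\ge12K^3$. All three depend only on $K$. Fix a private mechanism. Its starting point is always $\phi_A$.

### F.1 The case $\gamma>C_1/(m\epsilon)$

Here $n\ge m\epsilon\eta>C_1$ and $\nu m\gamma>1$. For large $C_1$, the space $W^\perp$ has dimension $p\ge n/2\ge36$. Define

$$k=\min\{\lceil\nu\Lambda/\epsilon\rceil,\lfloor\nu m\gamma\rfloor\},\qquad J=\lfloor\nu m\gamma/k\rfloor,\qquad N=Jk .$$

Then $\nu m\gamma/2\le N\le\nu m\gamma$ and $k\epsilon\le\nu\Lambda+1$. Also $J\le\sqrt{n/\Lambda}$. Indeed, $J=1$ if $k=\lfloor\nu m\gamma\rfloor$, and otherwise $J\le m\epsilon\eta/\Lambda$.

**The datasets.** Draw $\mu$ and $u_1,\dots,u_J$ in $W^\perp$ as in Lemma 4.5. Let $\Pi$ be the projection onto the ball of radius $2$, and put $a_i=(e+\Pi u_i)/4$. Then $0<\|a_i\|\le3/4$. The *cluster* consists of $k$ copies of each record $b(a_i)=(a_i,y_i)$.

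Let $q=\lceil N/g\rceil$ and $\lambda=qg/N\in[1,2]$. Form two padded datasets:

- $\mathcal X_1$ contains the cluster and $q$ copies of $A$;
- $\mathcal X_2$ contains the cluster and $N$ copies of $b$.

Before padding, each has at most $(2K+1)\nu m\le m$ points. By (L2), both gradients at $\phi_A$ have norm at most $3KN/m\le\beta$. So the starting point is valid for every draw.

Write $H=\frac1J\sum_i\ell_{b(a_i)}$. Up to additive constants, the losses of $\mathcal X_1$ and $\mathcal X_2$ are

$$\frac Nm\big(\lambda L_A/g+H\big)\qquad\text{and}\qquad\frac Nm\big(\ell_b+H\big).$$

**Privacy.** Let $\phi$ and $\phi'$ be the outputs on $\mathcal X_1$ and $\mathcal X_2$. As functions of $(u_1,\dots,u_J)$, they are each $(k\epsilon,\delta')$-private with $\delta'=k\exp(k\epsilon)\delta$. Since $\nu\le1/4$, we have $J\delta'\le3m\delta^{3/4}\le3/\sqrt m$. Applying Lemma 4.5 to the projection of $\phi$ onto $W^\perp$ gives

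$$\theta\,\mathbb E|\langle\phi,\mu\rangle|\le6\sqrt{4/\Lambda+2\nu}+3/\sqrt m .$$

The same holds for $\phi'$. Since $\Lambda\ge\min\{C_1,2\ln C\}$, we can choose the constants so that the right side is at most $\theta\zeta/10$.

By the inequalities of Markov and Chebyshev, each of the following events fails with probability at most $1/10$:

$$|\langle\phi,\mu\rangle|\le\zeta,\qquad|\langle\phi',\mu\rangle|\le\zeta,\qquad\tfrac12\le\|\mu\|\le2,\qquad\tfrac1J\textstyle\sum_i\|\xi_i\|\le10 .$$

**Utility.** Suppose all four events hold, and let $w=(e+\mu)/4$. Then $\|a_i-w\|\le\theta\|\xi_i\|/4$. Replacing each $a_i$ by $w$, while keeping its label, changes $H$ by at most $10K\theta/4=\zeta/4$ everywhere on $\mathcal C$. After this replacement, $H$ equals $Q$ plus a constant, with $\bar y=\frac1J\sum_iy_i$.

By Lemma 4.4, one of the two outputs is not $\zeta$-optimal for its modified objective. Its true excess loss is therefore at least $\zeta N/(2m)$. This happens with probability at least $1/2$, so the two expected excess losses sum to at least $\zeta N/(4m)$. Hence

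$$\mathcal R(f,\beta)\ge\frac{\zeta N}{8m}\ge\frac{\zeta\nu}{16}\,\gamma .$$

### F.2 The case $\gamma\le C_1/(m\epsilon)$

Put $q=\lceil\nu m\gamma/g\rceil$ and $N=\lceil4K^2qg\rceil$. Then $q\le\nu m+1$ and $N\le5K^2(\nu m\gamma+1)$. In particular, $N\epsilon\le C_2:=5K^2(C_1+1)$.

Let $\mathcal X_0$ consist of $q$ copies of $A$ and padding. Obtain $\mathcal X_1$ by replacing $N$ padding points with copies of $b$. There is room for this, since $Kq+N\le6K^2(\nu m+1)\le m$. Both gradients at $\phi_A$ have norm at most

$$K(qg+N)/m\le6K^3(\nu\gamma+1/m)\le\beta .$$

Let $S=\{\phi\in\mathcal C:E_A(\phi)<g/(2K)\}$. An output outside $S$ has excess loss at least $qg/(2Km)$ on $\mathcal X_0$. An output $\phi\in S$ has $E_b(\phi)\ge1/(2K)$ by (L1). Comparing it with $\phi_b$ and using (L3),

$$m\,\mathcal E(\phi,\mathcal X_1)\ge NE_b(\phi)-qE_A(\phi_b)\ge2Kqg-Kqg\ge qg .$$

Let $p_0$ and $p_1$ be the probabilities that the output lies in $S$ on $\mathcal X_0$ and $\mathcal X_1$. Group privacy gives $p_1\ge\exp(-C_2)p_0-N\delta$, and $N\delta\le1/m$. For $C\ge4\exp(C_2)$, it follows that either $p_0\le1/2$ or $p_1\ge\exp(-C_2)/4$. In both cases,

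$$\mathcal R(f,\beta)\ge\frac{\exp(-C_2)}4\cdot\frac{qg}{2Km}\ge\frac{\nu\exp(-C_2)}{8K}\,\gamma .\qquad∎$$
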